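\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{array}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\op}[1]{\textsf{#1}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\monus}{\mathbin{\dot{-}}}

\title{One Turn of Uncapped Hearthstone is TOWER-hard Without Card Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study perfect information Hearthstone with arbitrarily large decks and numbers, where repeating effects run as printed, with no cap on the number of repetitions.
If no card adds cards to a hand or a deck, a turn consists of linearly many actions, so one might expect mate-in-1 to be in NP.
For a fixed pool of 39 such cards, we prove that mate-in-1, mate-in-$n$ and the existence of a forced win are all TOWER-complete.
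The time needed on inputs of length $N$ is a tower of twos of height $\Theta(N)$.
The hardness depends on three cards: Gahz'rilla, Bladestorm and Hysteria.
If any one of them is removed from the pool, mate-in-$n$ with $n$ in unary is in PSPACE.
\end{abstract}

\section{Introduction}

\textit{Hearthstone} is a digital collectible card game by Blizzard Entertainment.
Two players summon minions and cast spells, and each tries to bring the other's hero to zero Health.

Several card games are known to be hard.
In 2017, Bosboom and Hoffmann \cite{netrunner} showed that mate-in-1 in Netrunner is weakly NP-hard.
Churchill, Biderman and Herrick \cite{magic} embedded a universal Turing machine in Magic: The Gathering.
In 2026, Nicolosi, Pisciotta and Bresolin \cite{yugioh} obtained undecidability results for Yu-Gi-Oh!, and Dalaklis and Fields \cite{riftbound} simulated Turing machines in Riftbound.
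In these simulations the game keeps running for as long as the machine does.

For Hearthstone, Hoffmann, Lynch and Winslow \cite{hlw} proved in 2020 that mate-in-1 is NP-hard.
In 2023, Zhang \cite{zhang} proved that mate-in-$n$ is PSPACE-hard in the perfect information game with large decks.
These are the best published lower bounds that we know.
The plays in Zhang's reduction are short, because cards are only consumed.
Large numbers are written on minions by doubling, once per card.
However, one of Zhang's doubling cards, Gahz'rilla, doubles once per \emph{hit}, and a single card can hit many times.
This suggests a question: if cards are only consumed, so that plays are short, does the game stay within PSPACE?

In this paper we show that it does not.
We lift the limits on deck size, on numbers and on repetitions of an effect, and we fix a pool $\C$ of 39 cards, none of which adds cards to a hand or a deck.
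For this pool, mate-in-1, mate-in-$n$ and forced win are TOWER-complete (Theorems \ref{thm:hard} and \ref{thm:complete}).
In particular, they cannot be decided within any fixed tower of exponentials.
In the hard positions the battlefield starts empty, and a win takes one turn with linearly many actions.

The reason is that Gahz'rilla with Bladestorm exponentiates, while Hysteria divides.
All three cards are needed.
If one is removed from $\C$, then mate-in-$n$ is in PSPACE (Theorem \ref{thm:pspace}).
This holds even when the removed card is Hysteria, although minions can then still reach an Attack that is a tower of linear height.

We borrow several ideas.
The use of a full hand and Millhouse Manastorm to force the order of cards comes from \cite{hlw}, and paying for minions with Innervate follows \cite{hlw, zhang}.
The power of integer division on huge numbers is well known in the theory of random access machines \cite{bms, brand}.
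We use it through a theorem of Mazzanti and Marchenkov \cite{mazzanti, marchenkov}.
The PSPACE bound without Hysteria uses sparse binary sums in the spirit of the power circuits of Myasnikov, Ushakov and Won \cite{muw}.

\section{Mechanism of Hearthstone}

\textbf{Overview.}
We call the players the friendly hero (she) and the enemy hero (he).
A hero has Health and Armor, and damage is taken from Armor first.
A player draws a card at the start of each turn and pays for cards with Mana.
A hand holds at most 10 cards, and a card drawn into a full hand is destroyed.
Drawing from an empty deck deals Fatigue damage, which is at least 1.
Each side of the battlefield holds at most 7 minions.

\textbf{Minion Cards.}
A minion has an Attack and a Health, where Health always means current Health.
It dies when its Health is at most zero.
It may attack once per turn, but not in the turn in which it is summoned unless it has Charge.
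When one minion attacks another, each deals damage equal to its Attack to the other, simultaneously.
A minion that changes sides keeps its Attack, Health and status.

\textbf{Spell Cards.}
A spell that needs a target cannot be cast if there is no legal target.

\textbf{Keywords.}
A Battlecry takes effect when the minion is played from the hand.
A Combo takes effect if another card was played earlier in the turn.
A Frozen character cannot attack.
An enemy minion with Stealth cannot be targeted by the friendly hero, but it is still affected by spells that act on all minions.

\textbf{Three Cards.}
Gahz'rilla doubles its Attack whenever it takes damage.
Bladestorm deals 1 damage to all minions, and repeats until one dies.
So if the least Health on the battlefield is $y$, every minion loses $y$ Health and the Attack of every Gahz'rilla is multiplied by $2^y$.
Hysteria makes a chosen enemy minion attack random minions until it dies or no other minion is left.
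With exactly two minions on the battlefield, this is a fight to the death with no randomness.

\textbf{Generalizing.}
As in \cite{zhang}, decks may be arbitrarily large, both hands and the order of both decks are known, numbers are unbounded, and there is no limit on time or turns.
The limits on hands and on the battlefield are kept.
In addition, repeating effects are resolved as printed, and we ignore any cutoff that the game client puts on the number of repetitions.
We call this game \emph{uncapped perfect information Hearthstone}.

\textbf{Others.}
The pool $\C$ consists of the 39 cards listed in the Appendix.
It contains every card on the battlefield and in the decks of Zhang's reduction.
A position has two Rogue heroes and cards from $\C$, its minions have positive Attack, and its numbers are written in binary.
Its length is denoted by $N$.

\emph{Forced win} asks whether the friendly hero, who is to move, can force a win.
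\emph{Mate-in-$n$} asks whether she can do so within $n$ of her turns, where $n$ is given in unary and counted in $N$.
\emph{Mate-in-1} is the case $n=1$.
If Hysteria is cast with more than two minions present, a forced win must succeed for every random outcome.
This convention matters only for the upper bounds.

Let $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$.
A function is \emph{elementary} if it is computable in time bounded by a fixed number of iterated exponentials.
TOWER is the union of the classes $\mathrm{DTIME}(\tow(p(n)))$ over elementary functions $p$, and hardness is under elementary many-one reductions \cite{schmitz}.

\section{Complexity of Hearthstone}

\subsection{The Armor Machine}

We reduce from a machine with no branches and no loops.
It has an integer base $B$ and two registers, $x\ge 1$ and $A\ge 0$.
Later $x$ will be the Attack of a minion and $A$ will be the Armor of the friendly hero.
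The instructions are shown in Table \ref{tab:machine}, where $K$ stands for a power $B^j$ with a fixed exponent $j\ge1$.
Note that $A$ never decreases, and that it can be read only by subtracting all of it from $x$.

\begin{table}[htbp]\footnotesize
\centering
\caption{Instructions of the Armor machine.}
\label{tab:machine}
\begin{tabular}{lll}
\hline
Instruction & Precondition & Effect \\
\hline
\op{ONE} & none & $x\gets 1$ \\
\op{INC} & none & $x\gets x+1$ \\
\op{DEC} & $x\ge2$ & $x\gets x-1$ \\
\op{STORE} & $x\ge2$ & $A\gets A+x$ \\
\op{SUB} & $x>A$ & $x\gets x-A$ \\
$\op{NEG}[K]$ & $x<K$ & $x\gets K-x$ \\
$\op{INV}[K]$ & $2\le x<K$ & $x\gets \lceil K/x\rceil$ \\
\op{EXP} & $x\le B/2$ & $x\gets 2^x$ \\
\hline
\end{tabular}
\end{table}

We show that a fixed sequence of instructions can evaluate any given elementary predicate, provided that $B$ is large enough.
We use the following theorem of Mazzanti \cite{mazzanti}, reproved by Marchenkov \cite{marchenkov}:

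\begin{quote}
Every elementary function on the natural numbers is given by a term built from its variables, natural constants, and the operations $u+v$, $u\monus v=\max(u-v,0)$, $\lfloor u/v\rfloor$ and $2^u$, where $\lfloor u/0\rfloor=0$.
\end{quote}

Our only nonlinear tool besides $2^x$ is the rounded reciprocal.
The next lemma says when the rounding error disappears.

\begin{lemma}\label{lem:recip}
Let $c,e$ be positive integers, and let $s\ge2$ be a rational number such that $es$ is an integer.
Let $K\ge ces^2$, and let $q$ be an integer with $K/s\le q\le K/s+c$.
Then $2\le q<K$ and $\lceil K/q\rceil=\lceil s\rceil$.
\end{lemma}

\begin{proof}
We have $q\ge ces\ge2$.
Since $K\ge4c$, we also have $q\le K/2+K/4<K$.
Finally,
\[
s\ \ge\ \frac Kq\ \ge\ s-\frac{cs^2}{K+cs}\ >\ s-\frac1e\ \ge\ \lceil s\rceil-1. \qedhere
\]
\end{proof}

A \emph{program} is a fixed list of $L\ge1$ steps that define $r_1,\dots,r_L$ from an input $r_0=z$ and the base $B$.
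Step $i$ has one of three forms, with $k<i$:
\begin{itemize}
\item[(a)] $r_i=c+c_0r_0+\dots+c_{i-1}r_{i-1}$, with fixed integer coefficients;
\item[(b)] $r_i=2^{r_k}$;
\item[(c)] $r_i=\lceil K/r_k\rceil$, where $K$ is $B$ or $B^5$.
\end{itemize}
The program is \emph{in range} for $(z,B)$ if $2\le r_i<B^5$ for all $0\le i\le L$.

\begin{lemma}\label{lem:program}
For every elementary $f:\mathbb N\to\{0,1\}$ there are a program and an elementary function $g$ with the following property.
If $z\ge2$ and $B\ge g(z)$, then the program is in range and $r_L=2+3f(z)$.
\end{lemma}

\begin{proof}
Assume $B\ge100$.
Call a number \emph{available} if it is a fixed integer affine combination of the $r_i$ defined so far.
The input and all constants are available, and so are sums and differences of available numbers.
An available number in $[2,B^5)$ can be made one of the $r_i$ by a step (a), which we do without mention.

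\emph{Squares.}
Here we use the idea of Hua's identity.
Let $0\le u\le 2B$ be available, and put $v=u+2$, $s=v(v+1)$ and $K=B^5$.
Then $2s^2\le2(2B+3)^4\le K$.
Compute $\lceil K/v\rceil$ and $\lceil K/(v+1)\rceil$, which lie in $[2,K)$, and put
\[
q=\lceil K/v\rceil-\lceil K/(v+1)\rceil+1 .
\]
Since $1/v-1/(v+1)=1/s$, we have $K/s<q<K/s+2$.
By Lemma \ref{lem:recip} with $c=2$ and $e=1$, the number $q$ is in range and $\lceil K/q\rceil=s$.
So $u^2=s-5u-6$ becomes available.
It follows that for available $0\le u,v\le B$ we can make $2uv=(u+v)^2-u^2-v^2$ available.

\emph{Quotients.}
Let $u\ge0$ and $v\ge1$ be available, put $U=u+1+2v$, and suppose that $B\ge2U^2$.
Compute $w=\lceil B/(2U)\rceil\in[2,B)$ and then $q=2vw$.
For $s=U/v>2$ we have $B/s\le q\le B/s+2v$.
By Lemma \ref{lem:recip} with $K=B$, $c=2v$ and $e=v$, the number $q$ is in range and
\[
\lceil B/q\rceil=\lceil U/v\rceil=\lfloor u/v\rfloor+3 .
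\]
So $\lfloor u/v\rfloor$ becomes available.

\emph{The four operations.}
For available $u,v\ge0$ we now obtain $uv=\lfloor 2uv/2\rfloor$ and $2^u=\lfloor 2^{u+2}/4\rfloor$.
We also obtain $\zeta(v)=\lfloor1/(v+1)\rfloor$, which is 1 if $v=0$ and 0 otherwise.
The quotient with the convention for $v=0$ is
\[
(1-\zeta(v))\cdot\lfloor u/(v+\zeta(v))\rfloor .
\]
The number $b=1-\zeta(\lfloor(u+1)/(v+1)\rfloor)$ is 1 if $u\ge v$ and 0 otherwise, so $u\monus v=ub-vb$.

Take a term for $f$, make its subterms available one after another, and end with $r_L=2+3f(z)$.
The only operand that depends on $B$ is the number $w$ inside a quotient, and it satisfies $w<B$.
All other operands and results of these operations are fixed elementary functions of $z$.
So the finitely many lower bounds that we need on $B$ are implied by $B\ge g(z)$ for one elementary $g$.
\end{proof}

\begin{lemma}\label{lem:machine}
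For every program there are a fixed sequence of instructions and a constant $B_0$ with the following property.
If $B\ge B_0$ and the program is in range for $(z,B)$, then the sequence, started at $(x,A)=(1,z)$, meets every precondition and ends with $x=r_L$.
\end{lemma}

\begin{proof}
Put $Z=B^5$, $T=Z^{L+1}$ and $Y=Z^{L+2}$.
We keep $r_k$ as the $k$th digit of $A$ in base $Z$.
Write $R_k=r_0+r_1Z+\dots+r_kZ^k$, so that $0<R_k<Z^{k+1}$.

\emph{Constants.}
The sequence $\op{Const}[K]=\op{ONE},\op{NEG}[K],\op{INC}$ sets $x$ to $K$.

\emph{Scaling.}
Let $\rho$ be an integer power of $Z$ with $1/Y\le\rho\le Y$, and put
\[
\op{Scale}[\rho]=\op{INV}[Y^3],\ \op{INV}[\rho Y^3].
\]
If $2\le x\le Y$ and $\rho x\ge2$, this replaces $x$ by $\lceil\rho x\rceil$.
To see this, apply Lemma \ref{lem:recip} with $s=\rho x$, $K=\rho Y^3$, $q=\lceil Y^3/x\rceil$, $c=1$ and $e=\max(1,1/\rho)$.
Its hypothesis holds because $es^2=\rho\max(\rho,1)x^2\le K$.
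The lemma also gives the precondition of the second \op{INV}.

\emph{Reading.}
Suppose that $k\le L$, that $2T\le A<Y$, and that $A\equiv R_k\pmod{Z^{k+1}}$.
The following sequence $\op{Read}_k$ sets $x$ to $r_k$ and leaves $A$ unchanged.

\begin{center}\small
\begin{tabular}{ll}
\hline
Instructions & Value of $x$ afterwards \\
\hline
$\op{Const}[Y]$, \op{SUB}, $\op{NEG}[Y]$ & $A$ \\
$\op{Scale}[Z^{-k-1}]$ & $\lceil A/Z^{k+1}\rceil$ \\
$\op{Scale}[Z^{k+1}]$ & $A-R_k+Z^{k+1}$ \\
\op{SUB}, $\op{NEG}[Z^{k+1}]$ & $R_k$ \\
if $k\ge1$: $\op{Scale}[Z^{-k}]$, \op{DEC} & $r_k$ \\
\hline
\end{tabular}
\end{center}

The first scaling is allowed because $A\ge2T$.
The last line uses $r_k\ge2$ and $0<R_{k-1}<Z^k$, which give $\lceil R_k/Z^k\rceil=r_k+1$.

\emph{Writing.}
Let $1\le i\le L$ and $2\le x<Z$.
The sequence $\op{Scale}[Z^i],\op{STORE}$ adds $xZ^i$ to $A$.
The sequence $\op{Scale}[Z^i],\op{NEG}[T],\op{STORE}$ adds $T-xZ^i$, which subtracts $xZ^i$ modulo $T$.
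With $\op{Const}[Z^i]$ in place of the scaling, we add or subtract $Z^i$ modulo $T$.
None of these changes $A$ modulo $Z^i$, so the digits below $i$ can still be read.

\emph{The whole sequence.}
Start with $\op{Const}[T],\op{STORE},\op{STORE}$, so that $A=R_0+2T$.
Step $i$ of the program will take $A\equiv R_{i-1}$ to $A\equiv R_i$ modulo $T$.
\begin{itemize}
\item For a step (a), read each $r_k$ and add or subtract it at digit $i$, repeating this $|c_k|$ times. Then add or subtract $Z^i$, repeating this $|c|$ times.
\item For a step (b), read $r_k$, apply \op{EXP}, and add the result at digit $i$. If $B\ge64$, then $2^{r_k}<B^5$ implies $r_k\le B/2$.
\item For a step (c), read $r_k$, apply $\op{INV}[K]$, and add the result at digit $i$. Here $r_i\ge2$ implies $r_k<K$.
\end{itemize}
Finish with $\op{Read}_L$.
There is a fixed number of \op{STORE} instructions, and each adds at most $T$.
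So $A<Y=ZT$ throughout if $B_0$ is large enough.
\end{proof}

\subsection{Overview of the Reduction}

We will translate the instructions into a sequence of cards $X_1,\dots,X_\ell$, called the \emph{script}.
The position in Table \ref{tab:position} forces the friendly hero to play the script in order.
It occurs during her turn.
The enemy played Millhouse Manastorm in his last turn, so all her spells are free, and Millhouse has since died.

\begin{table}[htbp]\footnotesize
\centering
\caption{Initial position. AI stands for Arcane Intellect.}
\label{tab:position}
\begin{tabular}{lp{6.6cm}p{4.6cm}}
\hline
 & Friendly & Enemy \\
\hline
Hero & 1 Health, 0 Armor, Frozen, Hero Power used & 1 Health, 0 Armor \\
Mana & none left & 10 in his next turn \\
Minions & none & none \\
Hand & Deathwing$\times8$, AI & Platebreaker, Sinister Strike \\
Deck & $X_1$, AI, $X_2$, AI, \dots, $X_\ell$, AI, Deathwing, Sinister Strike & Deathwing \\
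\hline
\end{tabular}
\end{table}

Our script will have two properties.
\begin{itemize}
\item[(S1)] None of its cards draws a card, damages a hero or gives Charge.
\item[(S2)] However it is played in order, she never has more than 7 Mana, and he never has more than one minion.
\end{itemize}

\begin{lemma}\label{lem:chain}
Suppose that (S1) and (S2) hold.
If the whole script can be played in order, she wins in this turn.
Otherwise she has no forced win.
\end{lemma}

\begin{proof}
She cannot attack, since she is Frozen and all her minions are summoned in this turn.
So she can win in this turn only by drawing Sinister Strike.

After the first AI she holds eight Deathwings, $X_1$ and another AI.
Suppose in general that she holds eight Deathwings, $X_i$ and AI.
By (S2) she cannot afford Deathwing.
If she casts AI before playing $X_i$, she has room for one card only, and the second card drawn is destroyed.
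That card is either the next AI or Sinister Strike, and by (S1) she draws nothing more.
So she reaches Sinister Strike exactly when she plays each $X_i$ before the AI that follows it.
Sinister Strike then kills the enemy hero.

Suppose that she ends the turn without winning.
She has played at most two script cards after leaving the prescribed order, so his side of the battlefield is not full.
He plays Platebreaker, which destroys her Armor, and kills her with Sinister Strike.
\end{proof}

Three difficulties remain.
The friendly hero chooses the targets of the spells.
Hysteria is deterministic only when two minions are present, which is why the memory is kept in Armor.
Finally, a Gahz'rilla cannot hold a number safely, since damage changes its Attack.
So we hold $x$ on a Void Terror, and raise a new Gahz'rilla whenever a large constant is needed.

\subsection{The Construction in Detail}

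Put $t_0=9$ and $t_{i+1}=2^{t_i}$.
Fix $m\ge1$ and let
\[
B=16^{t_m}.
\]
We use only powers $K=B^j$ with $j\le t_m$.

A \emph{block} is a sequence of cards.
A block \emph{takes} one state of the battlefield and Armor to another if it can be played to its end, and every way of playing it to its end gives the second state.
Blocks can therefore be composed.
We write $G(a,h)$ and $V(a,h)$ for a Gahz'rilla and a Void Terror with Attack $a$ and Health $h$.
We abbreviate Topsy Turvy, which swaps these two numbers, by TT.

\textbf{Parking.}
If the only minion is a friendly Void Terror, the block Conceal, Treachery moves it to the enemy side with Stealth.
We then call it \emph{parked}.
It cannot be targeted, so every targeted spell must be cast on a friendly minion.

\textbf{Building constants.}
The blocks in Table \ref{tab:helpers} are played when the enemy side is empty or holds only a parked minion.
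The blocks \op{New} and $\op{Build}_j$ start with no friendly minion, and the other two start with exactly one.
The last column gives the damage dealt to the parked minion, and the effects are as stated whenever it survives.

\begin{table}[htbp]\footnotesize
\centering
\caption{Blocks for building constants.}
\label{tab:helpers}
\begin{tabular}{lp{5.6cm}ll}
\hline
Block & Cards & Function description & Damage \\
\hline
\op{New} & Innervate$\times7$, Gahz'rilla, Humility & get $G(1,9)$ & 0 \\
\op{Pow} & Molten Reflection, Divine Spirit, Bladestorm, TT, Humility & $G(a,h)\to G(1,a2^h)$ & $h$ \\
\op{Plain} & TT, Innervate$\times3$, Void Terror, Whirlwind$\times3$, TT, Whirlwind$\times3$ & $G(a,h)\to V(a,h)$ & 6 \\
$\op{Build}_j$ & \op{New}, \op{Pow}$\times(m-1)$, Blessed Champion$\times2$, Cold Blood$\times(j-1)$, \op{Pow}$\times2$ & get $G(1,B^j)$ & $\le(4j+1)t_m$ \\
\hline
\end{tabular}
\end{table}

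In \op{Pow}, Molten Reflection makes two identical minions.
Whichever of them receives Divine Spirit, the result is $G(a,h)$ and $G(a,2h)$.
Bladestorm repeats $h$ times, kills the first, and turns the second into $G(a2^h,h)$.
TT and Humility then give $G(1,a2^h)$.
For example, starting from $G(1,9)$, the survivor goes through $G(1,18)$, $G(512,9)$, $G(9,512)$ and $G(1,512)$.

In \op{Plain}, Void Terror is adjacent to the only friendly minion wherever it is placed.
So the states are
\[
G(h,a),\quad V(h+3,a+3),\quad V(h+3,a),\quad V(a,h+3),\quad V(a,h).
\]

In $\op{Build}_j$, Cold Blood gives $+4$ Attack because its Combo is active.
The Gahz'rilla goes through
\[
G(1,t_{m-1}),\quad G(4j,t_{m-1}),\quad G(1,4jt_m),\quad G(1,2^{4jt_m})=G(1,B^j).
\]
The damage is $t_0+\dots+t_{m-1}+4jt_m\le(4j+1)t_m$.
Since $j\le t_m$ and $t_m\ge9$,
\begin{equation}\label{eq:survive}
(4j+1)t_m+6<B/2 .
\end{equation}

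\textbf{Simulating the instructions.}
A state \emph{represents} $(x,A)$ if the friendly hero has $A$ Armor and the only minion is a friendly $V(x,h)$ without Stealth, with $h\ge B/2$.
Table \ref{tab:blocks} gives a block for each instruction.

\begin{table}[htbp]\footnotesize
\centering
\caption{Blocks for the instructions, where $K=B^j$.}
\label{tab:blocks}
\begin{tabular}{lp{11.2cm}}
\hline
Instruction & Cards \\
\hline
\op{ONE} & Humility \\
\op{INC} & Cold Blood, TT, Whirlwind$\times3$, TT \\
\op{DEC} & TT, Whirlwind, TT \\
\op{STORE} & \op{DEC}, Earthen Scales \\
\op{SUB} & TT, Shield Slam, TT \\
$\op{NEG}[K]$ & Conceal, Treachery, $\op{Build}_j$, \op{Plain}, Inner Fire, Confuse, Bladestorm, TT \\
\op{EXP} & Conceal, Treachery, $\op{Build}_1$, TT, Confuse, Bladestorm, \op{Plain} \\
$\op{INV}[K]$ & $\op{NEG}[K]\times2$, Molten Reflection, Humility, Treachery, Hysteria, Inner Fire, $\op{NEG}[K]$ \\
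\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:blocks}
Suppose that a state represents $(x,A)$ and that the precondition of an instruction holds.
Then its block takes the state to one that represents the result of the instruction.
\end{lemma}

\begin{proof}
In the first five blocks there is only one minion, so there are no choices.
They take $V(x,h)$ to $V(1,h)$, $V(x+1,h)$, $V(x-1,h)$, $V(x,h+1)$ and $V(x-A,h)$ respectively.
In \op{STORE}, Earthen Scales restores the Attack to $x$ and gives $x$ Armor.
These five blocks work for every $h\ge1$.

\emph{The block $\op{NEG}[K]$.}
The old minion is parked, and by (\ref{eq:survive}) it survives $\op{Build}_j$ and \op{Plain} with Attack $x$.
After Inner Fire the friendly minion is $V(K,K)$.
Confuse leaves that minion's numbers unchanged and gives the parked minion Health $x$.
Since $x<K$, Bladestorm repeats exactly $x$ times, kills the parked minion and leaves $V(K,K-x)$.
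TT gives $V(K-x,K)$.

\emph{The block \op{EXP}.}
After $\op{Build}_1$, TT and Confuse, the friendly minion is $G(1,B)$ and the parked minion has Health $x$.
Bladestorm kills the parked minion and leaves $G(2^x,B-x)$.
Then \op{Plain} gives $V(2^x,B-x)$, and $B-x\ge B/2$.

\emph{The block $\op{INV}[K]$.}
The first two copies of $\op{NEG}[K]$ give $V(x,K)$.
Molten Reflection and Humility give $V(x,K)$ and $V(1,K)$, both friendly.
Put $q=\lceil K/x\rceil$.
Since $x\ge2$ and $K$ is even, $q\le K/2$.
She must give one minion away with Treachery and then cast Hysteria on it.
In either case the two minions fight for exactly $q$ attacks, $V(1,K)$ dies, and the survivor is $V(x,K-q)$.
There are two situations.

(i) She gave away $V(x,K)$.
Then she has no minion after the fight.
The Treachery in the last $\op{NEG}[K]$ has no target, so the block cannot be completed.

(ii) She gave away $V(1,K)$.
Then the survivor is hers, and Inner Fire makes it $V(K-q,K-q)$.
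As $B/2\le K-q<K$, the last $\op{NEG}[K]$ applies and gives $V(q,K)$.
\end{proof}

\textbf{The script.}
Take a language accepted by a deterministic Turing machine in time $\tow(p(n))$, where $p$ is elementary and $p(n)\ge n$.
Define $f(z)=1$ if the binary expansion of $z$ has the form $10\cdots01w$ and the machine accepts the word $w$ within $z$ steps.
Otherwise let $f(z)=0$.
This function is elementary.
Lemmas \ref{lem:program} and \ref{lem:machine} give $g$, $B_0$ and a sequence of instructions, none of which depends on $w$.

Given $w$ of length $n$, put $k=p(n)+1$.
Let $z$ be the number whose binary expansion is that of $t_k$ followed by $1w$.
Since $t_k$ is a power of two and $z\ge t_k\ge\tow(p(n))$, we have $f(z)=1$ exactly when $w$ is in the language.
Also $z<2^{n+2}t_k\le t_k^2\le t_{k+1}$.
So there is a constant $d$ such that, for $m=k+d$, the number $t_m$ is at least $g(z)$, at least $B_0$, and at least every exponent $j$ in the instructions.
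We use this $m$.
The script has four parts.
\begin{enumerate}
\item The cards \op{New}, \op{Pow}$\times k$, \op{Plain}, Inner Fire give $V(t_k,t_k)$.
For each bit of $1w$ we append Blessed Champion, followed by \op{INC} if the bit is 1.
This gives $V(z,t_k)$.
\item The cards \op{STORE}, Shadow Word: Death, $\op{Build}_1$, \op{Plain} set the Armor to $z$ and replace the minion by $V(1,B)$.
The state now represents $(1,z)$.
\item The blocks of the instructions follow.
By Lemmas \ref{lem:program}, \ref{lem:machine} and \ref{lem:blocks}, they leave a single minion, with Attack $2+3f(z)$.
\item The last card is Shadow Word: Death, which needs a target with Attack at least 5.
\end{enumerate}

Property (S1) holds by inspection.
Property (S2) holds because each run of Innervates is spent on the minion right after it, and each minion given away dies before the next is given away.
The whole script can be played in order exactly when $f(z)=1$.
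By Lemma \ref{lem:chain}, she wins in this turn if $w$ is in the language, and has no forced win otherwise.

There is a fixed number of instructions, and each has a block of $O(m)$ cards.
So the position has length $O(p(n))$, and it is computable in elementary time.
For linear $p$ it has length $O(n)$ and is computable in polynomial time.
By the time hierarchy theorem, some language with linear $p$ is not decidable in time $O(\tow(n))$.
An algorithm running in time $\tow(\lfloor\varepsilon N\rfloor)$, with $\varepsilon$ small enough, would decide that language within this bound.
We have proved the following.

\begin{theorem}\label{thm:hard}
In uncapped perfect information Hearthstone with the pool $\C$, mate-in-1, mate-in-$n$ and forced win are TOWER-hard, even when the battlefield starts empty.
There is an $\varepsilon>0$ such that none of them can be decided in time $O(\tow(\lfloor\varepsilon N\rfloor))$.
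\end{theorem}

\subsection{Upper Bounds}

An \emph{action} is playing a card, attacking, using the Hero Power, or passing the turn.
The following facts are read off the texts of the cards in $\C$.
\begin{itemize}
\item[(F1)] No card creates a card in a hand or a deck, or returns one there. So at most $N$ cards are played in a game.
\item[(F2)] Every action other than Bladestorm and Hysteria is resolved by a bounded number of additions, subtractions and comparisons. So is each single attack within Hysteria.
\item[(F3)] Every minion always has positive Attack. During Hysteria a minion gains at most a bounded amount of Health.
\end{itemize}

Let $M\ge N$ bound all numbers in the current position.
An action covered by (F2) increases $M$ by at most a constant factor.
Bladestorm increases it to at most $O(M2^M)$.

Hysteria lasts for $O(M)$ attacks by (F3), and it increases $M$ by at most a constant factor.
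Indeed, during Hysteria a Gahz'rilla doubles only in an attack in which it also strikes another minion.
Once its Attack exceeds every Health, each further doubling comes with the death of another minion, and there are at most 13 of those.

\textbf{The whole pool.}
Consider a stretch of the game in which no card is played.
No Armor is gained, and the heroes regain only a bounded amount of Health, from Mistress of Mixtures.
The decks are empty after $O(N)$ turns, and from then on Fatigue strikes every turn.
So the stretch has $O(M)$ turns, each with a bounded number of actions, and it increases $M$ to at most $2^{O(M)}$.

By (F1) there are at most $N+1$ such stretches and at most $N$ cards played.
Hence all numbers and the length of every play are at most $\tow(O(N))$, even if each attack within Hysteria is counted as a step.
Each step has a bounded number of options.
So exhaustive search takes time $\tow(O(N))$.
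With Theorem \ref{thm:hard}, this gives the exact complexity.

\begin{theorem}\label{thm:complete}
In uncapped perfect information Hearthstone with the pool $\C$, mate-in-1, mate-in-$n$ and forced win are TOWER-complete, and they can be decided in time $\tow(O(N))$.
\end{theorem}

\textbf{Without Gahz'rilla or without Bladestorm.}
From now on we consider mate-in-$n$, so a play has polynomially many actions.
If either card is absent, every action increases $M$ by at most a constant factor.
So every position reached has polynomial length.

Hysteria may still last for exponentially many attacks.
But we can test whether a given position is one of its outcomes by guessing the attacks one at a time.
By Savitch's theorem this test takes polynomial space, so the outcomes can be enumerated in polynomial space.
A depth-first search then decides mate-in-$n$ in polynomial space.

\textbf{Without Hysteria.}
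Now the numbers can be too large to write down, as the block \op{Pow} shows.
We store each number by the list of operations that produced it, and compare numbers with the next lemma.

\begin{lemma}\label{lem:sign}
Let integers $v_1,\dots,v_L$ be defined by a list of steps.
Each $v_i$ is a constant written in binary, or $v_j\pm v_k$, or $v_j2^{v_k}$ with $v_k\ge0$, where $j,k<i$.
Then the sign of $v_L$ can be computed in space polynomial in the length of the list.
\end{lemma}

\begin{proof}
Call a step of the last kind a \emph{shift}, and write $e_i=v_k$ for its exponent.
For a set $S$ of shifts, put $e(S)=\sum_{i\in S}e_i\ge0$.
Expanding the definitions gives
\[
v_i=\sum_S c_i(S)\,2^{e(S)},
\]
where $S$ ranges over the sets of shifts in $\{1,\dots,i\}$.
For a constant, only $c_i(\emptyset)$ can be nonzero.
For a sum or difference, $c_i=c_j\pm c_k$.
For a shift, $c_i(S)=c_j(S\setminus\{i\})$ if $i\in S$, and $c_i(S)=0$ otherwise.
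Here $c_j(S)=0$ unless $S\subseteq\{1,\dots,j\}$.
So for a given $S$ we can compute $c_i(S)$ in polynomial time, by computing $c_j(S\cap\{1,\dots,j\})$ for $j=1,\dots,i$.
If $C\ge2$ bounds the absolute values of the constants, then $\sum_S|c_i(S)|\le2^iC$.

Put $\Gamma=L^22^LC$.
We describe a procedure $P_i$ whose input is a combination $u=\lambda_1v_1+\dots+\lambda_iv_i$ with integers $|\lambda_j|\le L$.
It returns $u$ clipped to the interval $[-\Gamma,\Gamma]$.
The procedure $P_0$ returns 0.

For $i\ge1$, write $u=\sum_Sc(S)2^{e(S)}$, where $\sum_S|c(S)|\le\Gamma$.
Each difference $e(S)-e(S')$ is a combination of $v_1,\dots,v_{i-1}$ with coefficients of absolute value at most $L$.
So $P_{i-1}$ returns its clipped value.
We can therefore visit the sets in order of decreasing $e(S)$, with ties broken lexicographically, finding each next set by a scan of all sets.

We keep an integer $\alpha$ such that the terms visited so far sum to $\alpha2^{e(S)}$, where $S$ is the current set.
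Initially $\alpha=c(S)$ for the first set.
Let $S'$ be the next set, and let $\delta=e(S)-e(S')$.
The unvisited terms have total absolute value at most $\Gamma2^{e(S')}$.
So if $|\alpha|2^\delta>2\Gamma$, then $|u|>\Gamma$ and $u$ has the sign of $\alpha$, and we return $\Gamma$ with that sign.
Otherwise we replace $\alpha$ by $\alpha2^\delta+c(S')$, whose absolute value is at most $3\Gamma$.

The clipped value of $\delta$ is enough for this, because if $\delta>\log_2(2\Gamma)$ it matters only whether $\alpha=0$.
The last set has exponent $e(\emptyset)=0$, so at the end $\alpha=u$, and we return its clipped value.

Each level of the recursion uses polynomial space, and the depth is $L$.
Applying $P_L$ to $v_L$ gives its sign.
\end{proof}

Bladestorm is resolved by finding the least Health $y$, subtracting $y$ from every Health, and multiplying the Attack of every Gahz'rilla by $2^y$.
Together with (F2), this shows that each action appends a bounded number of steps to the list and needs a bounded number of comparisons.
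A depth-first search that stores the list therefore runs in polynomial space.
We obtain our last result.

\begin{theorem}\label{thm:pspace}
If any one of Gahz'rilla, Bladestorm and Hysteria is removed from $\C$, then mate-in-$n$ in uncapped perfect information Hearthstone, with $n$ in unary, is in PSPACE.
\end{theorem}

Zhang's reduction \cite{zhang} uses neither Bladestorm nor Hysteria.
So, by Zhang's theorem, mate-in-$n$ is PSPACE-complete when either of these two cards is removed.

\section{Comments}

The lower bound of Theorem \ref{thm:hard} holds for every pool that contains $\C$, including the uncapped Wild format.
The upper bounds are proved only for $\C$ and its subsets.

Lifting the cap on repetitions is essential.
If Bladestorm stopped after a fixed number of repetitions, it would satisfy (F2), and the proof of Theorem \ref{thm:pspace} would put mate-in-$n$ in PSPACE for all of $\C$.
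Our positions are far beyond the limits of the game client, and the proofs are about the rules as stated in Section 2 and the Appendix.

Two questions remain open.
Is mate-in-1 in NP when Hysteria is removed from $\C$?
Lemma \ref{lem:sign} gives only PSPACE, since the expansion of a number may have exponentially many terms.
And can other cards, still without card generation, push a single turn beyond TOWER while keeping it decidable?

\section*{Appendix}

The 24 cards of our reduction are listed below, in the versions that we use.
Some cards have changed between patches.
If Void Terror is taken to be 3/4, add one Whirlwind to the first group in \op{Plain}; inequality (\ref{eq:survive}) has room for it.

\begin{center}\footnotesize
\begin{tabular}{lp{10.4cm}}
\hline
Card & Effect \\
\hline
Arcane Intellect & Draw 2 cards. \\
Bladestorm & Deal 1 damage to all minions. Repeat until one dies. \\
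Blessed Champion & Double a minion's Attack. \\
Cold Blood & Give a minion $+2$ Attack. Combo: $+4$ instead. \\
Conceal & Give your minions Stealth until your next turn. \\
Confuse & Swap the Attack and Health of all minions. \\
Deathwing & 10 Mana, 12/12. Battlecry: destroy all other minions and discard your hand. \\
Divine Spirit & Double a minion's Health. \\
Earthen Scales & Give a friendly minion $+1/+1$, then gain Armor equal to its Attack. \\
Gahz'rilla & 7 Mana, 6/9. Whenever it takes damage, double its Attack. \\
Humility & Change a minion's Attack to 1. \\
Hysteria & Choose an enemy minion. It attacks random minions until it dies. \\
Inner Fire & Change a minion's Attack to be equal to its Health. \\
Innervate & Gain 1 Mana for this turn. \\
Millhouse Manastorm & 2 Mana, 4/4. Battlecry: enemy spells cost 0 next turn. \\
Molten Reflection & Choose a friendly minion. Summon a copy of it. \\
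Platebreaker & 5 Mana, 5/5. Battlecry: destroy your opponent's Armor. \\
Shadow Word: Death & Destroy a minion with 5 or more Attack. \\
Shield Slam & Deal damage equal to your Armor to a minion, in one hit. \\
Sinister Strike & 1 Mana. Deal 3 damage to the enemy hero. \\
Topsy Turvy & Swap a minion's Attack and Health. \\
Treachery & Choose a friendly minion and give it to your opponent. \\
Void Terror & 3 Mana, 3/3. Battlecry: destroy both adjacent minions and gain their Attack and Health. \\
Whirlwind & Deal 1 damage to all minions. \\
\hline
\end{tabular}
\end{center}

The other 15 cards of $\C$ are used as in \cite{zhang}, and they play a part only in the upper bounds and in the comparison with Zhang's theorem.
They are Backstab, Charge, Demonfuse, Flash Heal, Floating Watcher, Frost Nova, Gadgetzan Auctioneer, Leper Gnome, Light's Justice, Mark of Y'Shaarj, Mind Control, Mistress of Mixtures, Mortal Coil, Novice Engineer and Wee Spellstopper.

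\end{document}
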